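\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Analysis of Temporal Difference Learning\\ with Time Limits and Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
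\maketitle

\begin{abstract}
Reinforcement learning agents are usually trained on episodes cut by a time limit, and the recommended practice is to bootstrap from the state reached at the cut. The convergence theory of on-policy temporal difference (TD) learning does not cover this practice. We determine which time limits preserve the convergence of TD($\lambda$) for all linear features. First, we give a necessary and sufficient condition on the law of the episode length, for every discount factor $\gamma$ and every $\lambda\in[0,1]$. Second, we construct a safe law whose survival probabilities are at most four times those of any other safe law. For $\lambda=1$ its mean length is at most $1+\ln\frac{1}{1-\gamma^2}$, whereas earlier guarantees require at least $\frac1{1-\gamma^2}$. Third, we show that no fixed time limit is safe on all chains, and that on chains with $n$ states the smallest safe one is $(1+o(1))\,n/(1-\gamma^2)$. Finally, we prove approximation and finite-time bounds for the short episodes, with no assumption on mixing or on the conditioning of the features.
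\end{abstract}

\section{INTRODUCTION}

Temporal difference (TD) learning \cite{sutton88} estimates the value function of a policy by regression on targets built from the current estimate. It is the critic of most actor-critic algorithms. With linear function approximation (FA), it converges when the states come from one uninterrupted trajectory of the policy, or from episodes that run until they terminate \cite{tvr97}. Under other sampling distributions it can diverge \cite{baird95,tvr97}.

In practice, trajectories are interrupted. Benchmarks impose time limits, resets are used for exploration, and model-based methods train their critic on short rollouts started from stored states \cite{janner19,hafner20}. Pardo et al.\ \cite{pardo18} explained that such a cut should not be treated as a termination: the learner should bootstrap from the last state reached. Standard software now supports this distinction \cite{towers24}. The last state then enters the targets without being updated. As a result, the classical convergence proof fails, although every transition follows the policy. This raises the following problem.
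\begin{center}
\emph{Which time limits preserve the convergence of TD learning for all features,\\ and how short can the episodes be?}
\end{center}
To our knowledge, the only guarantees valid for all chains and all features require a reset probability below $1-\gamma^2$ at every step, where $\gamma$ is the discount factor. They exclude fixed time limits and force a mean episode length of at least $1/(1-\gamma^2)$.

Our starting point is an idea in the analysis of a target-based critic by Barakat, Bianchi and Lehmann \cite{bbl22}. Their sampler resets with probability $1-\gamma$, while their critic bootstraps from the true next state. The sampling distribution $d$ is then not stationary for the transition matrix $P$. They replace stationarity by the one-sided inequality $\gamma\,dP\le d$, which suffices to make the mean TD matrix positive definite. We develop this idea in two directions. For random time limits, we treat the reset schedule as the unknown and find exactly when this positivity survives. For a fixed time limit $H$ on $n$ states, we prove that the same one-sided inequality holds with $\gamma$ replaced by $1-n/(H+1)$.

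Call a law of the episode length $\tau$ \emph{safe} if TD($\lambda$) converges for all finite chains, rewards and features. Our contributions are the following. First, we characterize the safe laws through a scalar recursion (Th.~\ref{th:char}). The resulting guarantee extends to state-dependent resets and to critics with a target variable. Second, we show that the law
\[
\bP(\tau>t)=\frac{\gamma^{2t}}{1+\gamma^2\lambda+\dots+(\gamma^2\lambda)^t}
\]
is safe, and that every safe law has at least a quarter of these survival probabilities (Th.~\ref{th:min}). The least safe mean length is therefore of order $\frac{1-\gamma^2\lambda}{1-\gamma^2}+\lambda\ln\frac1{1-\gamma^2}$. For $\gamma=0.99$ and $\lambda=1$, fewer than $5$ transitions per episode suffice on average, whereas memoryless resets need more than $50$. Third, we prove that the smallest fixed limit that is safe on all chains with $n$ states is $n/(1-\gamma^2)-\mO(n^{1/3})$, for every $\lambda$ (Th.~\ref{th:fixed}). Finally, we bound the approximation error and the finite-time error under the above law (Ths.~\ref{th:approx} and~\ref{th:finite}). The appendix contains the proofs.

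\section{RELATED WORK}

\noindent\textbf{Asymptotic results with memoryless resets.}
The chain that resets with probability $1-\gamma$ appears in Konda's thesis \cite{konda02}, and \cite{bbl22} proves that the mean TD(0) matrix is positive definite under it. Closely related inequalities were found earlier. Bertsekas and Yu \cite{by09} (see also \cite{bertsekas11}) obtain a contraction when exploratory jumps have probability below $1-\gamma^2$ at every state. Emphatic TD \cite{smw16} produces the same weighting as \cite{bbl22} by importance sampling. Hallak et al.\ \cite{hallak16} show that its decay rate can be any number larger than $\gamma^2$. Occupancy weighting has recently been applied to fitted evaluation \cite{vdlk26}. Bertsekas \cite{bertsekas15} proposed short trajectories of geometric length in order to improve exploration; his scheme is the case $\lambda=1$ of Cor.~\ref{cor:geom}. The constant $\gamma^2$ is thus known. We show that it cannot be lowered for memoryless resets, whatever $\lambda$ is, and that resets which depend on the elapsed time can be far more frequent.

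\medskip
\noindent\textbf{Asymptotic results with truncation.}
The study of time limits in \cite{pardo18} is conceptual and experimental. Zhang and Whiteson \cite{zw22} prove that truncated emphatic TD converges if the truncation length exceeds a bound that depends on the unknown transition kernel. We obtain a length that depends only on $n$ and $\gamma$ (Cor.~\ref{cor:emph}). Instance-dependent conditions are also known for the horizon of off-policy multi-step methods \cite{limlee25} and for the sampling distribution \cite{kolter11}. Fixed-horizon TD \cite{deasis20} obtains stability by changing the quantity being predicted.

\medskip
\noindent\textbf{Finite-time analysis.}
The bounds of \cite{brs18,llp21,samsonov24} assume samples from the stationary distribution or from one mixing trajectory. Ours concerns short episodes from an arbitrary start distribution. Its last step is the standard argument of \cite{brs18}.

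\medskip
\noindent\textbf{Tools.}
Characterizing a nonnegative tridiagonal form by a positive solution of its recursion is classical \cite{chihara78,fsw08}. The summation by parts behind Th.~\ref{th:min} resembles Elliott's proof of Hardy's inequality \cite{hlp}. The closest result we know to Lem.~\ref{lem:loop} is due to Norris, Peres and Zhai \cite{npz17}, who bound by $n/t$ the probability of first hitting a given state at a time $t>n$. We need a bound relative to the earlier visits instead. We prove all three tools in the form in which we use them. Table~\ref{tab} summarizes the comparison with earlier work.

\begin{table}[h]
\centering\small
\caption{Guarantees valid for all features. In \cite{hallak16,zw22}, the weights come from importance sampling.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & Probability of continuing & Shortest mean length & Fixed time limit\\
\midrule
\cite{tvr97} & $1$ & no resets & not covered\\
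\cite{bbl22} & $\gamma$ & $1/(1-\gamma)$ & not covered\\
\cite{by09,hallak16} & larger than $\gamma^2$ & $1/(1-\gamma^2)$ & not covered\\
\cite{zw22} & $\gamma$, then $0$ & depends on $P$ & depends on $P$\\
\textbf{This paper} & exact condition & $\Theta\big(\frac{1-\gamma^2\lambda}{1-\gamma^2}+\lambda\ln\frac1{1-\gamma^2}\big)$ & $(1+o(1))\frac{n}{1-\gamma^2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES}

\noindent\textbf{Notation.}
Measures on a finite set are row vectors, and inequalities between them hold entrywise. For a nonnegative measure $\nu$ we write $\langle f,e\rangle_\nu=\sum_s\nu(s)f(s)e(s)$ and $\|f\|_\nu^2=\langle f,f\rangle_\nu$. The Euclidean norm is $\|\cdot\|$. A real matrix $A$, symmetric or not, is positive definite if $v^TAv>0$ for all real $v\neq0$. Throughout,
\[
\gamma\in(0,1),\qquad\lambda\in[0,1],\qquad a:=\gamma^2\lambda,\qquad 0^0:=1 .
\]

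\subsection{Markov reward process}

A fixed policy in a finite Markov decision process induces a Markov chain $(S_t)_{t\ge0}$ on a finite set $\mS$, with transition matrix $P$ and start distribution $\rho$. We call $(P,\rho)$ a chain and write $\rho_t:=\rho P^t$. No irreducibility is assumed. The rewards are $R_{t+1}=R(S_t,S_{t+1})\in[-U_R,U_R]$, and the value function is $V(s):=\bE[\sum_{t\ge0}\gamma^tR_{t+1}\mid S_0=s]$. Given features $\phi:\mS\to\bR^m$, we approximate $V$ by $V_\omega(s):=\phi(s)^T\omega$. A terminal state is modeled as an absorbing state with zero reward and zero features.

\subsection{Reset laws}

An episode is the initial segment $S_0,\dots,S_\tau$ of the chain. Unless stated otherwise, $\tau\ge1$ is an integer random variable independent of the chain. We always assume $\bE[\tau^2]<\infty$. The \emph{reset law} is described by
\[
w_t:=\bP(\tau>t),\qquad p_t:=w_{t+1}/w_t\quad\text{when }w_t>0 .
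\]
A fixed time limit $H$ corresponds to $w_t=\one_{t<H}$, and memoryless resets correspond to $w_t=p^t$. The expected number of updates of a state $s$ in one episode is
\[
d(s):=\bE\sum_{t<\tau}\one_{S_t=s}=\sum_{t\ge0}w_t\rho_t(s).
\]
We do not normalize $d$, so its total mass is $\bE[\tau]$.

\section{TD LEARNING WITH TIME LIMITS}

\subsection{Update rules}

Algorithm~\ref{algo} regresses the estimate on $\lambda$-returns which bootstrap from $S_\tau$. In the \emph{plain} version the returns use the current parameter. In the \emph{target-based} version they use a Polyak average of the past parameters, as in \cite{bbl22}.

\begin{algorithm}[h]
\caption{TD($\lambda$) with time limits.}
\label{algo}
\begin{algorithmic}
\State \textbf{Initialization:} $\omega_0=\bar\omega_0\in\bR^m$.
\For{$k=0,1,2,\dots$}
\State Draw a new independent episode $S_0,\dots,S_\tau$.
\State $Y_\tau=V_{\bar\omega_k}(S_\tau)$ \Comment{bootstrap at the cut}
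\State $Y_t=R_{t+1}+\gamma(1-\lambda)V_{\bar\omega_k}(S_{t+1})+\gamma\lambda Y_{t+1}$ for $t=\tau-1,\dots,0$
\State $\omega_{k+1}=\omega_k+\beta_k\sum_{t<\tau}(Y_t-V_{\omega_k}(S_t))\,\phi(S_t)$
\State $\bar\omega_{k+1}=\omega_{k+1}$ (plain) \ or \ $\bar\omega_{k+1}=\bar\omega_k+\xi_k(\omega_{k+1}-\bar\omega_k)$ (target-based)
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Z_t:=\gamma\lambda Z_{t-1}+\phi(S_t)$, with $Z_{-1}=0$, be the eligibility trace. We also consider the \emph{online} version. It performs
\[
\omega\leftarrow\omega+\beta_k\big(R_{t+1}+\gamma V_\omega(S_{t+1})-V_\omega(S_t)\big)Z_t
\]
after each transition of episode $k$, and $\omega_k$ then denotes the parameter at the start of that episode.

\subsection{Mean dynamics}

Denote by $\tau_k$ the length of episode $k$, and define from this episode
\[
G_k:=\sum_{t<\tau_k}Z_t(\phi(S_t)-\gamma\phi(S_{t+1}))^T,\qquad
\bar G_k:=\sum_{t<\tau_k}\phi(S_t)\phi(S_t)^T,\qquad
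h_k:=\sum_{t<\tau_k}R_{t+1}Z_t .
\]
Their expectations are $G$, $\bar G$ and $h$. The update of Algorithm~\ref{algo} reads
\begin{equation}\label{eq:update}
\omega_{k+1}=\omega_k+\beta_k\big(h_k+(\bar G_k-G_k)\bar\omega_k-\bar G_k\omega_k\big).
\end{equation}
For functions $f,e:\mS\to\bR$, let $z_t^f:=\sum_{i\le t}(\gamma\lambda)^{t-i}f(S_i)$ and
\begin{equation}\label{eq:Q}
\mQ(f,e):=\bE\sum_{t<\tau}z^f_t\,\big(e(S_t)-\gamma e(S_{t+1})\big),\qquad \mQ(f):=\mQ(f,f).
\end{equation}
Then $\omega^TG\omega=\mQ(V_\omega)$ and $\omega^T\bar G\omega=\|V_\omega\|_d^2$.

\section{CONVERGENCE ANALYSIS}\label{sec:conv}

\begin{assumption}[stepsizes]\label{hyp:steps}
The stepsizes are deterministic and positive, with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. In the target-based version, $\sum_k\xi_k=\infty$ and $\xi_k/\beta_k\to r$ for some $r\in[0,\infty)$.
\end{assumption}

\begin{assumption}[features]\label{hyp:feat}
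The matrix $\bar G$ is invertible.
\end{assumption}

\begin{definition}
A reset law is \emph{safe for} $(P,\rho)$ if $\mQ(f)>0$ for every $f$ with $\|f\|_d>0$. It is \emph{safe} if it is safe for every finite chain.
\end{definition}

This notion depends on $\gamma$ and $\lambda$. The next result shows that it agrees with the one used in the introduction.

\begin{proposition}\label{prop:dich}
Let Assumption~\ref{hyp:steps} hold and fix a chain $(P,\rho)$.
\begin{enumerate}
\item[(a)] Suppose that the reset law is safe for $(P,\rho)$. For all rewards and all features satisfying Assumption~\ref{hyp:feat}, the plain, online and target-based versions converge with probability one (w.p.1) to $\omega_*:=G^{-1}h$.
\item[(b)] Otherwise, there are rewards and a single feature satisfying Assumption~\ref{hyp:feat} for which the plain and online iterates are unbounded w.p.1 from every $\omega_0\neq0$. If $\mQ(f)<0$ for some $f$, the rewards can be taken to be zero, with $G<0$ and $\ln|\omega_k|=|G|\sum_{j<k}\beta_j+\mO(1)$ w.p.1.
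\end{enumerate}
\end{proposition}

In the last case, TD diverges although $V=0$ is exactly representable. The equation $\dot{\bar\omega}=-\bar G^{-1}G\bar\omega$, which governs a slow target variable \cite{bbl22}, is then unstable as well.

\subsection{Random time limits}

For $p\in(0,1]$, define
\[
\theta(p):=\frac{\gamma(1+\lambda p)}{(1+a)\sqrt p}.
\]
This function is strictly decreasing and $\theta(\gamma^2)=1$. When all the $w_t$ are positive, let $\theta_t:=\theta(p_t)$ and define
\begin{equation}\label{eq:psi}
\psi_0=1,\qquad\theta_0\psi_1=2,\qquad\theta_t\psi_{t+1}=2\psi_t-\theta_{t-1}\psi_{t-1}\quad(t\ge1).
\end{equation}
Let also $\zeta_t:=\psi_t/\sqrt{w_t}$, $\zeta_{-1}:=0$ and $x^\circ_t:=\zeta_t-\gamma\lambda\zeta_{t-1}$.

\begin{theorem}\label{th:char}
A reset law is safe if and only if
\begin{enumerate}
\item[(i)] $w_t>0$ for all $t$,
\item[(ii)] $\psi_t>0$ for all $t$,
\item[(iii)] the sequence $(x_t^\circ)$ is not eventually periodic.
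\end{enumerate}
If (i) or (ii) fails, then $\mQ(f)<0$ for some $f$ on some chain in which all entries of $P$ and $\rho$ are positive.
\end{theorem}

Condition (i) rules out every bounded time limit. Condition (iii) only removes a boundary case in which $G$ can vanish. The guarantee persists if resets are made less likely, even in a way that depends on the states visited.

\begin{proposition}\label{prop:adapt}
Let $w$ be safe. Suppose that, after reaching $S_{t+1}$, the episode continues with a probability that is a function of $(S_0,\dots,S_{t+1})$ and is at least $p_t$, and that $\bE[\tau^2]<\infty$. Then the conclusion of Prop.~\ref{prop:dich}(a) holds on every chain.
\end{proposition}

\begin{corollary}\label{cor:geom}
For every $\lambda\in[0,1]$, the law $w_t=p^t$ with $p\in(0,1)$ is safe if and only if $p\ge\gamma^2$.
\end{corollary}

\subsection{The shortest safe episodes}

By Cor.~\ref{cor:geom}, traces do not allow shorter episodes when resets are memoryless. They do when the reset probability may depend on time. Define
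\[
N_t:=\sum_{i=0}^ta^i,\qquad w_t^\star:=\frac{\gamma^{2t}}{N_t},\qquad
\Lambda:=\frac{1-\gamma^2\lambda}{1-\gamma^2}+\lambda\ln\frac1{1-\gamma^2}.
\]

\begin{theorem}\label{th:min}
\begin{enumerate}
\item[(a)] The law $w^\star$ is safe, and its mean length lies in $[\Lambda/2,\Lambda]$.
\item[(b)] Every safe law satisfies $w_t>w^\star_t/4$ for all $t$. In particular, its mean length is at least $\Lambda/8$.
\end{enumerate}
\end{theorem}

For $\lambda=1$ we have $\Lambda=1+\ln\frac1{1-\gamma^2}$, and $w^\star_t$ is close to $1/(t+1)$ while $t$ is small compared with $1/(1-\gamma)$. At least half of the episodes then consist of one transition, and the rare long ones keep the algorithm stable. The gain remains for intermediate traces: $\Lambda<7.2$ for $\gamma=0.99$ and $\lambda=0.95$.

\subsection{Fixed time limits}

No fixed limit is safe on all chains, so we now bound the number of states. The key step is the following inequality.

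\begin{lemma}\label{lem:loop}
For every chain with at most $n$ states and every $H\ge n$,
\[
(H+1-n)\,\rho_H\le n\sum_{t<H}\rho_t .
\]
\end{lemma}

With $d=\sum_{t<H}\rho_t$ and $p=1-n/(H+1)$, the lemma gives $p\,dP\le p(d+\rho_H)\le d$. This is the one-sided inequality of \cite{bbl22}, with $p$ in place of $\gamma$.

\begin{theorem}\label{th:fixed}
Let $n,H\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $(1-\gamma^2)(H+1)>n$, the fixed limit $H$ is safe for every chain with at most $n$ states. Moreover, with $p=1-n/(H+1)$ and under Assumption~\ref{hyp:feat},
\[
\|V_{\omega_*}-V\|_d^2\le\frac{1-\gamma^2\lambda}{1-\gamma^2/p}\;\min_\omega\|V_\omega-V\|_d^2 .
\]
\item[(b)] Suppose that $H<n$ or that
\begin{equation}\label{eq:lower}
(1-\gamma^2)H+10\Big(\frac{H}{1-\gamma^2\lambda}\Big)^{1/3}\le n .
\end{equation}
For every reset law with $\tau\le H$ w.p.1, there is a chain with at most $n$ states on which $\mQ(f)<0$ for some $f$. All entries of $P$ and $\rho$ can be taken positive.
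\end{enumerate}
\end{theorem}

For fixed $\gamma$, the threshold is therefore $n/(1-\gamma^2)-\mO(n^{1/3})$. Neither traces nor additional random resets change its leading term. For $\gamma=0.99$ and $H=1000$, TD(0) converges on all chains with at most $19$ states and diverges on a chain with $120$ states. When $H\ge n$, our counterexample reaches its harmful states rarely, so its divergence is slow.

The mean matrix of truncated emphatic TD \cite{zw22}, with $H$ terms in its trace, is a positive multiple of our $G$ for $\lambda=0$ and $w_t=\gamma^t\one_{t<H}$. Here $\rho$ is proportional to the behavior distribution weighted by the interest function. The next result gives a truncation length that does not depend on the kernel or on the policies.

\begin{corollary}\label{cor:emph}
Let $\lambda=0$ and $H\ge n/(1-\gamma)$. Then $w_t=\gamma^t\one_{t<H}$ is safe for every chain with at most $n$ states.
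\end{corollary}

By Th.~\ref{th:fixed}(b), this length is optimal up to a factor $1+\gamma+o(1)$ as $n\to\infty$.

\section{FINITE-TIME ANALYSIS}\label{sec:finite}

We now use the law $w^\star$ and measure the error under the start distribution $\rho$, which is arbitrary. We first bound the error of the limit point.

\begin{theorem}\label{th:approx}
Under the law $w^\star$ and Assumption~\ref{hyp:feat},
\[
\|V_{\omega_*}-V\|_\rho\le\min_\omega\|V_\omega-V\|_d\le\sqrt\Lambda\,\min_\omega\|V_\omega-V\|_\infty .
\]
\end{theorem}

For $\lambda=1$, bootstrapping thus amplifies the uniform approximation error by at most $(1+\ln\frac1{1-\gamma^2})^{1/2}$. The next bound does not need Assumption~\ref{hyp:feat}.

\begin{theorem}\label{th:finite}
Suppose that $\|\phi(s)\|\le1$ for all $s$. Run the plain version of Algorithm~\ref{algo} with the law $w^\star$ and a constant stepsize $0<\beta\le(1-\gamma)/480$. Let $\hat\omega_K:=\frac1K\sum_{k<K}\omega_k$. For every $K\ge1$ and every $\omega\in\bR^m$,
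\[
\bE\|V_{\hat\omega_K}-V\|_\rho^2\le3\|V_\omega-V\|_d^2+\frac{2\|\omega_0-\omega\|^2}{\beta K}+4\beta\sigma_\omega^2 ,
\]
where $\sigma_\omega^2:=\bE\|h_0-G_0\omega\|^2\le\big(2\|\omega\|+\frac{U_R}{1-\gamma\lambda}\big)^2\,\bE[\tau^2]$.
\end{theorem}

A stepsize of order $K^{-1/2}$ makes the last two terms $\mO(K^{-1/2})$. The bound involves no mixing time and no eigenvalue of $\bar G$.

\begin{remark}
The stepsize is of order $1-\gamma$ at most, so we do not claim a sample complexity that is logarithmic in the horizon. The gain concerns the placement of the updates. A fraction at least $1/\Lambda$ of them is made at states drawn from $\rho$, which the user chooses, against at most $1-\gamma^2$ with safe memoryless resets.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}

We characterized the reset laws under which linear TD($\lambda$) always converges. Fixed time limits must grow like the number of states times the horizon, whereas well-chosen random ones can have a mean length logarithmic in the horizon. Two quantitative gaps remain: the factor four in Th.~\ref{th:min} and the term of order $n^{1/3}$ in Th.~\ref{th:fixed}. Our results concern a fixed policy and worst-case linear features. It would be useful to study the law $w^\star$ inside a full actor-critic algorithm, and to test it as a rollout schedule with nonlinear critics.

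\appendix

\section{Proofs for Sec.~\ref{sec:conv}: convergence results}

We first write $\mQ$ in two ways. The first has nonnegative coefficients, and serves for the target variable and for fixed limits. The second is tridiagonal, and gives the characterization and the counterexamples.

\subsection{Two expressions of the form $\mQ$}

For $t<\tau$, let $\pi_{t,j}:=(1-\lambda)\lambda^{j-1}$ if $1\le j<\tau-t$, and $\pi_{t,\tau-t}:=\lambda^{\tau-t-1}$. These weights are nonnegative and sum to one over $j$.

\begin{lemma}\label{lem:forward}
For all $f,e:\mS\to\bR$ and all $v,\omega\in\bR^m$,
\begin{align}
\mQ(f,e)&=\langle f,e\rangle_d-\bE\sum_{t<\tau}f(S_t)\sum_{j=1}^{\tau-t}\pi_{t,j}\gamma^je(S_{t+j}),\label{eq:forward}\\
v^T(G\omega-h)&=\mQ(V_v,V_\omega-V).\label{eq:galerkin}
\end{align}
In particular, $\mQ(|f|)\le\mQ(f)$. These statements also hold for the resets of Prop.~\ref{prop:adapt}.
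\end{lemma}

\begin{proof}
Expand $z^f_t$ in \eqref{eq:Q} and exchange the sums. The coefficient of $f(S_t)$ is
\[
\sum_{i=t}^{\tau-1}(\gamma\lambda)^{i-t}\big(e(S_i)-\gamma e(S_{i+1})\big)=e(S_t)-\sum_{j=1}^{\tau-t}\pi_{t,j}\gamma^je(S_{t+j}),
\]
which gives \eqref{eq:forward}. Next, $z_t^f\one_{\tau>t}$ is determined before the transition to $S_{t+1}$. By the Bellman equation, $R_{t+1}-V(S_t)+\gamma V(S_{t+1})$ has zero mean given this past. Hence $v^Th=\mQ(V_v,V)$. Since $v^TG\omega=\mQ(V_v,V_\omega)$, we obtain \eqref{eq:galerkin}.
\end{proof}

Let $w$ be a nonnegative, nonincreasing and summable sequence, and let $x$ be a bounded real sequence. Its trace $z_t:=\gamma\lambda z_{t-1}+x_t$, with $z_{-1}=0$, is bounded. Define
\[
Q_w(x):=\sum_{t\ge0}w_tz_t(x_t-\gamma x_{t+1}).
\]
Conditioning on the whole trajectory gives $\mQ(f)=\bE\,Q_w\big((f(S_t))_{t\ge0}\big)$. Conversely, an eventually periodic sequence $x$ equals $(f(S_t))_{t\ge0}$ for a deterministic finite chain, namely a path leading into a cycle. On that chain $\mQ(f)=Q_w(x)$.

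\begin{lemma}\label{lem:tri}
Suppose that $z_t=0$ whenever $w_t=0$, and let $v_t:=\sqrt{w_t}\,z_t$. Then
\[
Q_w(x)=(1+a)J_w(v),\qquad J_w(v):=\sum_{t\ge0}\big(v_t^2-\theta(p_t)v_tv_{t+1}\big),
\]
where the products with $w_{t+1}=0$ are omitted.
\end{lemma}

\begin{proof}
Since $x_t=z_t-\gamma\lambda z_{t-1}$, we have $x_t-\gamma x_{t+1}=(1+a)z_t-\gamma\lambda z_{t-1}-\gamma z_{t+1}$. Therefore
\[
Q_w(x)=\sum_{t\ge0}\big[(1+a)w_tz_t^2-\gamma(w_t+\lambda w_{t+1})z_tz_{t+1}\big].
\]
If $w_{t+1}>0$, then $\gamma(w_t+\lambda w_{t+1})=(1+a)\theta(p_t)\sqrt{w_tw_{t+1}}$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:dich}}

Let $\mF_k$ be generated by the episodes before episode $k$. Constants $C,c>0$ may depend on the instance and change from line to line. The triples $(G_k,\bar G_k,h_k)$ are i.i.d.\ with norms at most $C\tau_k$, so they are square integrable. Since $\bE[\tau^2]<\infty$,
\begin{equation}\label{eq:summable}
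\sum_k\beta_k^2\tau_k^2<\infty\quad\text{w.p.1.}
\end{equation}
We use the following case of the Robbins--Siegmund theorem \cite{rs71}. Let $\Psi_k\ge0$ be adapted, and let $\eta_k>0$ satisfy $\sum_k\eta_k=\infty$. If
\begin{equation}\label{eq:rs}
\bE[\Psi_{k+1}\mid\mF_k]\le\Psi_k-c\eta_k\Psi_k+C\beta_k^2(1+\Psi_k)
\end{equation}
for all $k$ beyond some deterministic index, then $\Psi_k\to0$ w.p.1.

\paragraph{Plain version.}
Safety and Assumption~\ref{hyp:feat} make $G$ positive definite. Hence \eqref{eq:rs} holds with $\Psi_k=\|\omega_k-\omega_*\|^2$ and $\eta_k=\beta_k$.

\paragraph{Online version.}
Each transition multiplies $1+\|\omega\|$ by at most $1+C\beta_k$. If $\beta_k\tau_k\le1$, the parameter therefore stays within $C\beta_k\tau_k(1+\|\omega_k\|)$ of $\omega_k$ during episode $k$. Summing over the transitions gives
\begin{equation}\label{eq:online}
\omega_{k+1}=\omega_k+\beta_k(h_k-G_k\omega_k)+\varepsilon_k,\qquad\|\varepsilon_k\|\le C\beta_k^2\tau_k^2(1+\|\omega_k\|).
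\end{equation}
Consider the modified recursion that uses the plain update, so that $\varepsilon_k=0$, whenever $\beta_k\tau_k>1$. For this recursion, $\bE[\|\varepsilon_k\|^i\mid\mF_k]\le C\beta_k^2(1+\|\omega_k\|)^i$ for $i=1,2$. So \eqref{eq:rs} still holds. For each $k_0$, the modified recursion started from $\omega_{k_0}$ at time $k_0$ thus converges to $\omega_*$ w.p.1. By \eqref{eq:summable}, w.p.1 it coincides with the online version for some $k_0$.

\paragraph{Target-based version.}
Let $F:=\bar G-G$. Take $u\in\mathbb C^m\setminus\{0\}$ and put $f(s):=|\phi(s)^Tu|$. Then $\|f\|_d^2=u^*\bar Gu>0$. By \eqref{eq:forward}, the triangle inequality and safety,
\begin{equation}\label{eq:radius}
|u^*Fu|\le\|f\|_d^2-\mQ(f)<u^*\bar Gu .
\end{equation}
Write $v_k:=\omega_k-\omega_*$ and $\bar v_k:=\bar\omega_k-\omega_*$. By \eqref{eq:update},
\begin{align*}
\bE[v_{k+1}-v_k\mid\mF_k]&=\beta_k(F\bar v_k-\bar Gv_k),\\
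\bE[\bar v_{k+1}-\bar v_k\mid\mF_k]&=\xi_k(v_k-\bar v_k)+\xi_k\beta_k(F\bar v_k-\bar Gv_k).
\end{align*}
Both increments have conditional second moments at most $C\beta_k^2(1+\|v_k\|^2+\|\bar v_k\|^2)$.

Suppose that $r>0$. The mean increment of $(v_k,\bar v_k)$ is then given by the matrix $\beta_k(A+o(1))$, where
\[
A:=\begin{pmatrix}-\bar G&F\\ rI&-rI\end{pmatrix}.
\]
For an eigenvalue $s$ of $A$, there is $u\ne0$ with $(1+s/r)(sI+\bar G)u=Fu$. If $\mathrm{Re}\,s\ge0$, multiplying by $u^*$ gives $|u^*Fu|\ge u^*\bar Gu$, which contradicts \eqref{eq:radius}. So all eigenvalues of $A$ have negative real part. A quadratic Lyapunov function for $A$ then satisfies \eqref{eq:rs} with $\eta_k=\beta_k$.

Suppose that $r=0$. By \eqref{eq:radius}, the matrix $B:=\bar G^{-1}F$ has spectral radius less than one. So there is a symmetric positive definite $W$ with $W(B-I)+(B-I)^TW=-I$. Put $e_k:=v_k-B\bar v_k$ and $\Psi_k:=\|e_k\|^2+\bar v_k^TW\bar v_k$. We have $F\bar v_k-\bar Gv_k=-\bar Ge_k$ and $v_k-\bar v_k=e_k+(B-I)\bar v_k$. Hence
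\[
\bE[\Psi_{k+1}-\Psi_k\mid\mF_k]\le-c\beta_k\|e_k\|^2-\xi_k\|\bar v_k\|^2+C\xi_k\|e_k\|(\|e_k\|+\|\bar v_k\|)+C\beta_k^2(1+\Psi_k).
\]
Since $\xi_k/\beta_k\to0$, Young's inequality gives \eqref{eq:rs} with $\eta_k=\xi_k$. This proves (a).

\paragraph{Divergence.}
Suppose first that $\mQ(f)<0$ for some $f$. Then $\|f\|_d>0$. Take zero rewards and $\phi=\kappa f$ with $\kappa>0$, so that $G<0$. In the plain and online versions, $\omega_{k+1}=M_k\omega_k$ for a scalar $M_k$. Given $k$ and the episode, $M_k$ is a polynomial in $\kappa$ with constant term one. There are countably many possible episodes, so we can choose $\kappa$ such that no $M_k$ ever vanishes. By \eqref{eq:summable} and \eqref{eq:online}, $\ln|M_k|=-\beta_kG_k+\mO(\beta_k^2\tau_k^2)$ for large $k$. The series $\sum_k\beta_k(G_k-G)$ is a martingale bounded in $L^2$, so it converges w.p.1. Thus $\ln|\omega_k|=|G|\sum_{j<k}\beta_j+\mO(1)$.

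Otherwise $\mQ\ge0$, and $\mQ(f)=0$ for some $f$ with $\|f\|_d>0$. By Lem.~\ref{lem:forward}, $\mQ(|f|)=0$. Take $\phi=|f|$ and $R\equiv1$, so that $G=0$ and $h>0$. On the event that $(\omega_k)$ is bounded, the martingale $\sum_k\beta_k(h_k-h-G_k\omega_k)$ has summable conditional variances, so it converges w.p.1. The errors in \eqref{eq:online} are summable on that event as well. Then $\omega_k=h\sum_{j<k}\beta_j+\mO(1)$ tends to infinity. The event therefore has probability zero. \qed

\subsection{Proofs of Th.~\ref{th:char}, Prop.~\ref{prop:adapt} and Cor.~\ref{cor:geom}}

\begin{lemma}\label{lem:ground}
Suppose that $w$ satisfies (i) and (ii). Let $w'$ be summable, with $w'_0=1$ and $p'_t:=w'_{t+1}/w'_t\in[p_t,1]$. Then $Q_{w'}(x)\ge0$ for every bounded $x$, and equality implies $x=x_0\,x^\circ$. Moreover, if $x^\circ$ is bounded, then $Q_w(x^\circ)=0$.
\end{lemma}

\begin{proof}
For every square summable $v$,
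\begin{equation}\label{eq:ground}
J_w(v)=\frac12\sum_{t\ge0}\theta_t\psi_t\psi_{t+1}\Big(\frac{v_t}{\psi_t}-\frac{v_{t+1}}{\psi_{t+1}}\Big)^2 .
\end{equation}
Indeed, after expansion the coefficient of $v_t^2$ on the right is $(\theta_t\psi_{t+1}+\theta_{t-1}\psi_{t-1})/(2\psi_t)$, with the second term absent for $t=0$. It equals one by \eqref{eq:psi}. The square terms are thus summable. They dominate the cross terms, which justifies the rearrangement.

Let $v_t:=\sqrt{w_t'}\,z_t$. Since $\theta$ is decreasing, Lem.~\ref{lem:tri} and \eqref{eq:ground} give
\[
Q_{w'}(x)/(1+a)=J_{w'}(v)\ge J_w(|v|)\ge0 .
\]
Suppose that $Q_{w'}(x)=0$. Equality in the second step gives $|v|=|v_0|\psi$. If $v_0=0$, then $x=0$. If not, no $v_t$ vanishes. Since $\theta$ is strictly decreasing, equality in the first step then forces $p_t'=p_t$ and $v_tv_{t+1}>0$ for all $t$. Hence $z=z_0\zeta$, which means $x=x_0x^\circ$.

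Finally, the trace of $x^\circ$ is $\zeta$. If $x^\circ$ is bounded, then $\psi$ is square summable and $Q_w(x^\circ)=(1+a)J_w(\psi)=0$ by \eqref{eq:ground}.
\end{proof}

\paragraph{Sufficiency.}
Assume (i)--(iii). We treat directly the resets of Prop.~\ref{prop:adapt}, which include the law $w$ itself. Let the chain run forever, and decide the reset with independent uniform variables. Given the whole trajectory, the survival probabilities $w'$ of $\tau$ satisfy the hypotheses of Lem.~\ref{lem:ground} w.p.1. So $\mQ(f)=\bE\,Q_{w'}((f(S_t))_t)\ge0$.

Suppose that $\mQ(f)=0$ and $\|f\|_d>0$. By Lem.~\ref{lem:ground}, w.p.1 we have $f(S_t)=f(S_0)x_t^\circ$ for all $t$. As $\|f\|_d>0$, some state $s_0$ satisfies $\rho(s_0)>0$ and $f(s_0)\ne0$. Choose for each state $s$ a successor $\sigma(s)$ with $P(s,\sigma(s))>0$. Every finite prefix of the orbit $(\sigma^t(s_0))_t$ has positive probability, so $x_t^\circ=f(\sigma^t(s_0))/f(s_0)$ for all $t$. This orbit is eventually periodic because $\mS$ is finite, which contradicts (iii).

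\paragraph{Necessity.}
In each case we exhibit an eventually periodic sequence, and hence a finite chain.

If (i) fails, let $H$ be the first index with $w_H=0$. Take $x_t=0$ for $t<H-1$, $x_{H-1}=1$, and $x_t=2/\gamma$ for $t\ge H$. Then
\begin{equation}\label{eq:short}
Q_w(x)=-w_{H-1}<0,
\end{equation}
and the corresponding chain has $H+1$ states.

If (i) holds and (ii) fails, let $T$ be such that $\psi_0,\dots,\psi_T>0\ge\psi_{T+1}$. For $\eta>0$, take $v=(\psi_0,\dots,\psi_T,\eta,0,0,\dots)$. By \eqref{eq:psi},
\[
J_w(v)=\tfrac12\theta_T\psi_T\psi_{T+1}-\eta\,\theta_T\psi_T+\eta^2,
\]
which is negative for small $\eta$. Put $z_t=v_t/\sqrt{w_t}$ and $x_t=z_t-\gamma\lambda z_{t-1}$. This sequence has finite support, and $Q_w(x)<0$ by Lem.~\ref{lem:tri}.

In these two cases $\mQ(f)<0$. The series defining $\mQ(f)$ converges uniformly in $(P,\rho)$, so $\mQ(f)$ is continuous in $(P,\rho)$. A small perturbation therefore makes all entries of $P$ and $\rho$ positive and keeps $\mQ(f)<0$.

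If only (iii) fails, then $x^\circ$ is eventually periodic and $Q_w(x^\circ)=0$ by Lem.~\ref{lem:ground}. Since $x_0^\circ=1$, the corresponding function has $\|f\|_d>0$, so the law is not safe. This proves Th.~\ref{th:char}.

\paragraph{Proof of Prop.~\ref{prop:adapt}.}
A safe law satisfies (i)--(iii). By the sufficiency part, the state-dependent resets give $\mQ(f)>0$ whenever $\|f\|_d>0$. The proof of Prop.~\ref{prop:dich}(a) uses only this property, Lem.~\ref{lem:forward}, $\bE[\tau^2]<\infty$ and the fact that episodes are i.i.d.

\paragraph{Proof of Cor.~\ref{cor:geom}.}
Here $\theta_t=\theta(p)$ is constant. If $p\ge\gamma^2$, then $\theta(p)\le1$, and induction in \eqref{eq:psi} gives $\psi_{t+1}-\psi_t\ge1$. So $\psi$ is positive and $\zeta$ is unbounded. Hence $x^\circ$ is unbounded and (iii) holds. If $p<\gamma^2$, write $1/\theta(p)=\cos\alpha$ with $\alpha\in(0,\pi/2)$. Then $\psi_t=\sin((t+1)\alpha)/\sin\alpha$, and (ii) fails. \qed

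\subsection{Proof of Th.~\ref{th:min}}

Let $x$ be a bounded sequence with trace $z$. Define
\begin{equation}\label{eq:mu}
\mu_t:=\gamma^tz_t/N_t,\qquad\mu_{-1}:=0,\qquad\Delta_t:=\mu_t-\mu_{t-1}.
\end{equation}
These sequences decay geometrically, and $\Delta_0=x_0$.

\begin{lemma}\label{lem:hardy}
For all bounded sequences $x$ and $y$,
\begin{align}
\gamma^tx_t&=\mu_{t-1}+N_t\Delta_t,\label{eq:h1}\\
\sum_{t\ge0}w_t^\star z_t(y_t-\gamma y_{t+1})&=\sum_{t\ge0}\Delta_t\gamma^ty_t,\label{eq:h2}\\
Q_{w^\star}(x)&=\sum_{t\ge0}\big(N_t-\tfrac12\big)\Delta_t^2 .\label{eq:h3}
\end{align}
\end{lemma}

\begin{proof}
Multiplying the recursion of the trace by $\gamma^t$ gives $N_t\mu_t=aN_{t-1}\mu_{t-1}+\gamma^tx_t$, with $N_{-1}:=0$. Since $aN_{t-1}=N_t-1$, this is \eqref{eq:h1}. The left side of \eqref{eq:h2} equals $\sum_t\mu_t(\gamma^ty_t-\gamma^{t+1}y_{t+1})$, and summation by parts gives the right side. For \eqref{eq:h3}, take $y=x$ in \eqref{eq:h2} and insert \eqref{eq:h1}. It remains to note that
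\[
\sum_t\mu_{t-1}\Delta_t=\tfrac12\sum_t\big(\mu_t^2-\mu_{t-1}^2-\Delta_t^2\big)=-\tfrac12\sum_t\Delta_t^2 .\qedhere
\]
\end{proof}

\paragraph{Part (a).}
Since $N_t\ge1$, \eqref{eq:h3} shows that $Q_{w^\star}(x)>0$ unless all the $\Delta_t$ vanish. In that case $x=0$ by \eqref{eq:h1}. If $\|f\|_d>0$, the sequence $(f(S_t))_t$ is nonzero with positive probability, so $\mQ(f)>0$. Thus $w^\star$ is safe.

We have $1=(1-a)N_t+a^{t+1}$ and $(t+1)a^t\le N_t\le t+1$. Therefore
\[
\max\Big\{1-a,\frac{a}{t+1}\Big\}\le\frac1{N_t}\le1-a+\frac a{t+1}.
\]
Since $\sum_t\gamma^{2t}\big(1-a+\frac a{t+1}\big)=\Lambda$, the mean length $\sum_tw_t^\star$ lies in $[\Lambda/2,\Lambda]$.

\paragraph{Part (b).}
The case $t=0$ is trivial, so let $t\ge1$. Take $x_0=1/2$, $x_j=\gamma^{-j}$ for $1\le j\le t$, and $x_j=0$ for $j>t$. The difference $x_j-\gamma x_{j+1}$ equals $-1/2$ for $j=0$, equals $\gamma^{-t}$ for $j=t$, and vanishes otherwise. Moreover, $z_0=1/2$ and $z_t\le\sum_{j\le t}(\gamma\lambda)^{t-j}\gamma^{-j}=\gamma^{-t}N_t$. For a safe law,
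\[
0<Q_w(x)\le-\tfrac14+w_t\gamma^{-2t}N_t=-\tfrac14+w_t/w_t^\star .
\]
This proves the theorem. \qed

\subsection{Proofs for fixed time limits}

\subsubsection{Proof of Lem.~\ref{lem:loop}}

Fix a state $s$. Give a path $(s_0,\dots,s_t)$ the weight $\rho(s_0)\prod_{i<t}P(s_i,s_{i+1})$. Then $\rho_t(s)$ is the total weight of the paths of length $t$ that end at $s$.

In such a path of length $H$, call an index $i$ \emph{repeated} if $s_j=s_i$ for some $j>i$. Each visited state has exactly one index that is not repeated, namely its last visit. So there are at least $H+1-n$ repeated indices.

Given a path and a repeated index $i$, let $j$ be the last visit to $s_i$. Split the path into
\[
\text{the loop }(s_i,\dots,s_j)\qquad\text{and the shorter path }(s_0,\dots,s_i,s_{j+1},\dots,s_H).
\]
The shorter path still ends at $s$, also when $j=H$. In it, $i$ is the last visit to the base point of the loop. So the loop and the shorter path determine both $i$ and the original path.

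The weight of the original path is the weight of the shorter path times the product of the transition probabilities along the loop. These products sum to $\mathrm{tr}(P^l)\le n$ over all loops of length $l$. Summing over all pairs of a path and a repeated index gives
\[
(H+1-n)\rho_H(s)\le\sum_{l=1}^H\mathrm{tr}(P^l)\,\rho_{H-l}(s)\le n\sum_{t<H}\rho_t(s),
\]
as claimed. \qed

\subsubsection{Proof of Th.~\ref{th:fixed}(a)}

The hypothesis implies $H\ge n$ and $p>\gamma^2$. Lem.~\ref{lem:loop} reads $\rho_H\le(1/p-1)d$. For states with $d(s)>0$, define
\[
(Mf)(s):=\frac1{d(s)}\,\bE\sum_{t<H}\one_{S_t=s}\sum_{j=1}^{H-t}\pi_{t,j}\gamma^jf(S_{t+j}).
\]
By \eqref{eq:forward}, $\mQ(f,e)=\langle f,e-Me\rangle_d$. The number $(Mf)(s)$ is an average of the values $\gamma^jf(S_{t+j})$, so Jensen's inequality gives
\[
\|Mf\|_d^2\le\sum_{t<H}\sum_{j=1}^{H-t}\pi_{t,j}\gamma^{2j}\|f\|^2_{\rho_{t+j}} .
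\]
We have $\sum_{j\ge1}\lambda^{j-1}\gamma^{2j}=\gamma^2/(1-a)$. So the total coefficient of $\|f\|_{\rho_i}^2$ is at most $(1-\lambda)\gamma^2/(1-a)$ for $i<H$, and at most $\gamma^2/(1-a)$ for $i=H$. Hence
\[
\|Mf\|_d^2\le\frac{\gamma^2}{1-a}\Big((1-\lambda)\|f\|_d^2+\|f\|_{\rho_H}^2\Big)\le q^2\|f\|_d^2,\qquad q^2:=\frac{\gamma^2/p-a}{1-a}<1 .
\]
Thus $\mQ(f)\ge(1-q)\|f\|_d^2$, which proves safety.

The error bound follows by the usual Pythagorean argument. Let $\Pi$ be the orthogonal projection of $L^2(d)$ onto the span of the features, and let $e:=V_{\omega_*}-V$. By \eqref{eq:galerkin}, $\Pi e=\Pi Me$. Therefore
\[
\|e\|_d^2=\|\Pi Me\|_d^2+\|V-\Pi V\|_d^2\le q^2\|e\|_d^2+\|V-\Pi V\|_d^2 .
\]
We conclude with $1-q^2=(1-\gamma^2/p)/(1-a)$. \qed

\subsubsection{Proof of Th.~\ref{th:fixed}(b)}

The hypothesis remains true when $H$ decreases, so we may assume $w_{H-1}>0=w_H$. If $H<n$, the chain of \eqref{eq:short} has at most $n$ states and we are done. Assume now that $H\ge n$ and that \eqref{eq:lower} holds.

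We build a chain that waits for a random time and then enters a deterministic corridor. Seen from the corridor, the time limit acts as a reset law whose continuation probabilities are below $\gamma^2$.

\paragraph{Parameters.}
Let $y:=(H/(1-a))^{1/3}\ge1$ and
\[
L:=\lceil4y\rceil\ge4,\qquad\ell:=n-L-1,\qquad p:=1-\frac{\ell-1}H .
\]
By \eqref{eq:lower}, $\ell\ge6y-2\ge4$, and $p\in(0,1)$ because $\ell\le H$. Moreover,
\begin{equation}\label{eq:gap}
\gamma^2-p=\frac{n-L-2-(1-\gamma^2)H}{H}\ge\frac{3y}H=\frac3{(1-a)y^2}\ge\frac{48}{(1-a)L^2}.
\end{equation}

\paragraph{The chain.}
There are $\ell$ waiting states in a row, and the chain starts in the first. In each of them it moves forward with probability $\eta$ and stays put otherwise. The last waiting state leads to a corridor $c_0\to c_1\to\dots\to c_L$ with deterministic transitions, and $c_L$ is absorbing. The total number of states is $n$.

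The hitting time $T$ of $c_0$ satisfies $\bP(T=t)=\binom{t-1}{\ell-1}\eta^\ell(1-\eta)^{t-\ell}$ for $t\ge\ell$. For $\ell\le t\le H$,
\[
\frac{\bP(T=t-1)}{\bP(T=t)}=\frac1{1-\eta}\Big(1-\frac{\ell-1}{t-1}\Big)\le\frac1{1-\eta}\Big(1-\frac{\ell-1}{H-1}\Big).
\]
Fix $\eta>0$ so small that the right side is at most $p$. Define $\tilde w_j:=\sum_t\bP(T=t)w_{t+j}$. Since $w_t=0$ for $t\ge H$,
\[
\tilde w_{j+1}=\sum_t\bP(T=t-1)w_{t+j}\le p\,\tilde w_j .
\]
Also $\tilde w_j>0$ for $j\le L$, because $\ell+L=n-1\le H-1$.

\paragraph{The function.}
Let $v_j:=\sin(\pi(j+1)/L)$ and $z_j:=v_j/\sqrt{\tilde w_j}$ for $0\le j\le L-2$, and let $v_j=z_j=0$ otherwise. Put $x_j:=z_j-\gamma\lambda z_{j-1}$, which vanishes for $j\ge L$. Let $f(c_j):=x_j$, and let $f=0$ on the waiting states. The trace of $f$ vanishes before time $T$, so $\mQ(f)=Q_{\tilde w}(x)$. We have $v_j\ge0$ and $\sum_jv_jv_{j+1}=\cos(\pi/L)\sum_jv_j^2$. Lem.~\ref{lem:tri} and the monotonicity of $\theta$ give
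\[
\mQ(f)\le(1+a)\big(1-\theta(p)\cos(\pi/L)\big)\sum_jv_j^2 .
\]
Using $\sqrt p<\gamma$ and then \eqref{eq:gap},
\[
\theta(p)-1=\frac{(\gamma^2-p)(1-\gamma\lambda\sqrt p)}{(1+a)\sqrt p\,(\gamma+\sqrt p)}\ge\frac{(\gamma^2-p)(1-a)}4\ge\frac{12}{L^2}>\frac{\pi^2}{L^2}.
\]
For $u\in[0,1]$ we have $(1+u^2)\cos u\ge(1+u^2)(1-u^2/2)\ge1$. With $u=\pi/L$, this yields $\theta(p)\cos(\pi/L)>1$, and so $\mQ(f)<0$. In both cases, a small perturbation makes all entries of $P$ and $\rho$ positive. \qed

\subsubsection{Proof of Cor.~\ref{cor:emph}}

Here $d=\sum_{t<H}\gamma^t\rho_t$, and the hypothesis gives $n/(H+1-n)\le(1-\gamma)/\gamma$. By Lem.~\ref{lem:loop},
\[
dP\le\frac d\gamma+\gamma^{H-1}\rho_H\le\frac d\gamma+\frac{1-\gamma}\gamma\,\gamma^{H-1}\sum_{t<H}\rho_t\le\frac{2-\gamma}\gamma\,d .
\]
Jensen's inequality gives $\|\gamma Pf\|_d^2\le\gamma^2\|f\|_{dP}^2\le\gamma(2-\gamma)\|f\|_d^2$, and $\gamma(2-\gamma)<1$. For $\lambda=0$ we have $\mQ(f)=\langle f,f-\gamma Pf\rangle_d$, which is therefore positive when $\|f\|_d>0$. \qed

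\section{Proofs for Sec.~\ref{sec:finite}: finite-time analysis}

The reset law is $w^\star$ throughout this section. We first compute the mean progress of one update, and then bound its second moment.

\subsection{The drift, and proof of Th.~\ref{th:approx}}

\begin{lemma}\label{lem:drift}
Fix $\omega\in\bR^m$. There are a number $\mE\in[0,\|V_\omega-V\|_d^2]$ and a function $X:\bR^m\to\bR$ such that, for every $\omega'\in\bR^m$ and with $v:=\omega'-\omega$,
\[
v^T(G\omega'-h)=X(\omega')-\tfrac12\mE,\qquad
X(\omega')\ge\tfrac12\|V_{\omega'}-V\|_\rho^2,\qquad
\mQ(V_v)\le2X(\omega')+\mE .
\]
\end{lemma}

\begin{proof}
Let $y_t:=V_\omega(S_t)-V(S_t)$, and let $\Delta_t$ be given by \eqref{eq:mu} for $x_t=V_v(S_t)$. Define
\[
X(\omega'):=\bE\sum_t\big(N_t-\tfrac12\big)\Big(\Delta_t+\frac{\gamma^ty_t}{2N_t-1}\Big)^2,\qquad
\mE:=\bE\sum_t\frac{\gamma^{2t}y_t^2}{2N_t-1}.
\]
Since $2N_t-1\ge N_t$, we have $\mE\le\sum_tw_t^\star\,\bE[y_t^2]=\|V_\omega-V\|_d^2$. By \eqref{eq:galerkin}, \eqref{eq:h2} and \eqref{eq:h3},
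\[
v^T(G\omega'-h)=\mQ(V_v)+\mQ(V_v,V_\omega-V)=\bE\sum_t\Big[\big(N_t-\tfrac12\big)\Delta_t^2+\Delta_t\gamma^ty_t\Big].
\]
Completing the squares gives the identity. The term $t=0$ of $X(\omega')$ is $\frac12\bE(x_0+y_0)^2=\frac12\|V_{\omega'}-V\|_\rho^2$, which gives the first inequality. The second follows from \eqref{eq:h3} and from $\Delta_t^2\le2(\Delta_t+b)^2+2b^2$ with $b=\gamma^ty_t/(2N_t-1)$.
\end{proof}

For Th.~\ref{th:approx}, take $\omega'=\omega_*$, which exists because $w^\star$ is safe. The left side of the identity vanishes, so
\[
\|V_{\omega_*}-V\|_\rho^2\le2X(\omega_*)=\mE\le\|V_\omega-V\|_d^2
\]
for every $\omega$. The total mass of $d$ is at most $\Lambda$ by Th.~\ref{th:min}(a), which gives the second bound. \qed

\subsection{The second moment}

\begin{lemma}\label{lem:second}
If $\|\phi(s)\|\le1$ for all $s$, then $\bE\|G_0v\|^2\le\frac{120}{1-\gamma}\,\mQ(V_v)$ for every $v\in\bR^m$.
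\end{lemma}

\begin{proof}
\emph{Bounds on the trace.} Since $(\gamma\lambda)^2\le a\le\gamma\lambda$,
\[
\|Z_t\|\le\frac{1-(\gamma\lambda)^{t+1}}{1-\gamma\lambda}\le\frac{1-a}{1-\gamma\lambda}N_t\le2N_t .
\]
Moreover, $Z_t-\gamma Z_{t-1}=\phi(S_t)-\gamma(1-\lambda)Z_{t-1}$ has norm at most $1+\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\le2$.

\emph{A pathwise bound.} Let $x_t=V_v(S_t)$, with $\mu_t$ and $\Delta_t$ as in \eqref{eq:mu}. Put
\[
x'_t:=\gamma^{-t}(N_t-1)\Delta_t,\qquad u_t:=\gamma^{-t}N_t|\Delta_{t+1}| .
\]
Then $x'_0=0$ and $|x'_{t+1}|=\gamma\lambda u_t\le u_t$. By \eqref{eq:h1}, $x_t=\gamma^{-t}\mu_t+x'_t$. Hence $x_t-\gamma x_{t+1}=-\gamma^{-t}\Delta_{t+1}+x'_t-\gamma x'_{t+1}$. Summation by parts gives
\[
G_0v=-\sum_{t<\tau}\gamma^{-t}\Delta_{t+1}Z_t+\sum_{t=1}^{\tau-1}x_t'(Z_t-\gamma Z_{t-1})-\gamma x'_\tau Z_{\tau-1},
\]
and therefore
\begin{equation}\label{eq:path}
\|G_0v\|\le4\sum_{t<\tau}u_t+2N_{\tau-1}u_{\tau-1}.
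\end{equation}

\emph{Expectation over the reset.} Condition on the trajectory, and write $\bE_\tau$ for the expectation over $\tau$. By \eqref{eq:h3},
\[
U:=\sum_tw_t^\star u_t^2=\sum_tN_t\Delta_{t+1}^2\le2Q_{w^\star}(x).
\]
For $i\le t$ we have $w_t^\star\le\gamma^{2(t-i)}w_i^\star$, and so $w_t^\star\le\gamma^{t-i}\sqrt{w_i^\star w_t^\star}$. It follows that
\[
\bE_\tau\Big(\sum_{t<\tau}u_t\Big)^2=\sum_{i,t}w^\star_{\max(i,t)}u_iu_t\le\sum_{i,t}\gamma^{|t-i|}\,\frac{w_i^\star u_i^2+w_t^\star u_t^2}2\le\frac{2U}{1-\gamma}.
\]
Next, $N_{t+1}=1+aN_t\le1+\gamma^2N_t$ gives
\[
\bP(\tau=t+1)=w_t^\star\,\frac{N_{t+1}-\gamma^2N_t}{N_{t+1}}\le\frac{w_t^\star}{N_t}.
\]
Since $N_t\le1/(1-\gamma)$, we obtain $\bE_\tau[N_{\tau-1}^2u_{\tau-1}^2]\le U/(1-\gamma)$. Minkowski's inequality in \eqref{eq:path} now yields
\[
\bE_\tau\|G_0v\|^2\le\frac{(4\sqrt2+2)^2\,U}{1-\gamma}\le\frac{120}{1-\gamma}\,Q_{w^\star}(x).
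\]
Taking the expectation over the trajectory completes the proof.
\end{proof}

\subsection{Proof of Th.~\ref{th:finite}}

Fix $\omega$, and write $v_k:=\omega_k-\omega$ and $X_k:=X(\omega_k)$. The update is
\[
v_{k+1}=v_k+\beta\big((h_k-G_k\omega)-G_kv_k\big).
\]
By Lems.~\ref{lem:drift} and~\ref{lem:second}, and since $240\beta/(1-\gamma)\le1/2$,
\begin{align*}
\bE[\|v_{k+1}\|^2\mid\mF_k]&\le\|v_k\|^2-2\beta X_k+\beta\mE+\frac{240\beta^2}{1-\gamma}(2X_k+\mE)+2\beta^2\sigma_\omega^2\\
&\le\|v_k\|^2-\beta X_k+\tfrac32\beta\mE+2\beta^2\sigma_\omega^2 .
\end{align*}
Take expectations and sum over $k<K$. By convexity and Lem.~\ref{lem:drift},
\[
\bE\|V_{\hat\omega_K}-V\|_\rho^2\le\frac2K\sum_{k<K}\bE[X_k]\le3\mE+\frac{2\|v_0\|^2}{\beta K}+4\beta\sigma_\omega^2 ,
\]
and $\mE\le\|V_\omega-V\|_d^2$.

It remains to bound $\sigma_\omega^2$. We have $h_0-G_0\omega=\sum_{t<\tau}(Y_t-V_\omega(S_t))\phi(S_t)$, where the returns computed with $\omega$ are
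\[
Y_t=\sum_{i=t}^{\tau-1}(\gamma\lambda)^{i-t}R_{i+1}+\sum_{j=1}^{\tau-t}\pi_{t,j}\gamma^jV_\omega(S_{t+j}).
\]
Thus $|Y_t|\le U_R/(1-\gamma\lambda)+\|\omega\|$, and $\|h_0-G_0\omega\|\le\tau\big(2\|\omega\|+U_R/(1-\gamma\lambda)\big)$. \qed

\end{document}
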